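# Excluding Short Cycles Is Almost as Informative as Acyclicity in Discrete-Time Hawkes Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information is lost when the causal graph of a discrete-time Hawkes network is only required to avoid directed cycles of lengths two and three, rather than to be acyclic. For $d$ nodes and $m=o(d^2)$ edges with weights at the noise level, we study the minimax number of false discoveries at a given recall. Excluding cycles of length two gains nothing. Excluding lengths two and three gains nothing when $m=O(d^{3/2})$. It halves the false discoveries when $m\gg d^{3/2}\log^3 d$, and is then as good as knowing the causal order. Acyclicity has the same two regimes, with threshold $d^{3/2}$. Long cycles can therefore matter only in a polylogarithmic window, and we show that they do matter in part of it. The main tool is a container theorem for graphs without directed triangles whose family has Gaussian width $O(d^{3/2}\log^3d)$, where counting containers gives $d^{7/4+o(1)}$.

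**Keywords:** Causal structural learning; Directed acyclic graph; Data-adaptive screening; Hypergraph containers.

## 1 Introduction

Causal graphs estimated from event time series are easier to read when they have no feedback loops, so many methods push the estimate toward a directed acyclic graph (DAG). This constraint is awkward because it involves cycles of every length. Wei, Xie, Josef and Kamaleswaran [1] take a shortcut. They fit a discrete-time Hawkes network, find the cycles of lengths two and three in a pilot estimate, and regularize only those, leaving self-excitation alone. They report that this suffices for about twenty nodes.

It is not evident that the shortcut survives in large networks, since a graph without short cycles can be far from acyclic. If four equal groups of nodes are joined completely around a directed 4-cycle, a quarter of the edges must be deleted to obtain a DAG. However, the lagged model is identifiable whatever its graph, so acyclicity is only side information, and its value can be measured. *How much of that value lies in the cycles of lengths two and three?*

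In this work, we show that all of it does, outside a narrow window of edge densities. We prove a container theorem designed for noisy data (Theorem 1). Using only a pilot estimate and the absence of 3-cycles, it discards almost half of the candidate edges while losing little true weight (Theorem 2). Matching lower bounds then give the exact asymptotic value of each kind of side information (Theorem 3).

### 1.1 Literature

#### 1.1.1 Causal structural learning

Zheng et al. [2] expressed acyclicity through a power series counting closed walks, and Zhang et al. [3] studied truncations of such series. Error bounds for the unregularized Hawkes estimator appear in [4, 1, 5], and they make no use of cycle constraints. Sample complexities for exact recovery are known for Gaussian DAG models [6] and sparse Hawkes networks [7]. Those results concern orders of magnitude and do not compare short cycles with acyclicity.

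The closest statistical result is due to Kunisky, Spielman and Yu [8]. They show that a ranking planted in a random tournament becomes recoverable at bias $d^{-1/2}$. Our threshold for DAGs is a worst-case analogue. For graphs that merely avoid 3-cycles, there is no ranking to recover.

#### 1.1.2 Containers

Building on [9, 10], Kühn, Osthus, Townsend and Zhao [11, Theorem 3.3] covered all digraphs without 3-cycles by $\exp(O(d^{3/2}\log d))$ digraphs with few 3-cycles each. This count bounds the Gaussian width of the family by $O(d^{7/4}\sqrt{\log d})$. It would prove our halving result only for $m\gg d^{7/4}\sqrt{\log d}$. We reach the optimal exponent $3/2$ by allowing fractional containers and bounding their width directly.

Our construction borrows densification from Conlon, Fox and Zhao [12], the use of duality from dense model theorems [13, 14], and Maurey's sampling method. One lower bound adapts Spencer's branching analysis of the triangle-free process [15].

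### 1.2 Notations

Let $d\ge2$, $\mathcal E=\{(i,j)\in[d]^2:i\ne j\}$ and $N=\binom d2$. A *graph* is a subset of $\mathcal E$, identified with its 0–1 matrix. All cycles are directed. We write $\langle U,V\rangle=\sum_{ij}U_{ij}V_{ij}$ and
$$\operatorname{tri}(U,V,W)=d^{-3}\operatorname{tr}(UVW),\qquad \operatorname{tri}(G)=\operatorname{tri}(G,G,G).$$
The Gaussian width of a set is $w(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\langle Z,f\rangle$, where $Z$ has independent standard normal entries. The standard normal distribution function is $\Phi$, and $x\ll y$ means $x/y\to0$. Constants $C$ may depend on parameters declared fixed, but never on $d$, $T$ or $m$.

## 2 Discrete-Time Hawkes Network

### 2.1 Set-up and background

We use the model of [1] with linear link and memory depth one. From an arbitrary fixed $y_0$, we observe $y_1,\dots,y_T\in\{0,1\}^d$ with
$$\mathbb P\big(y_t^{(i)}=1\mid\mathcal H_{t-1}\big)=\nu_i+\sum_{j=1}^d\alpha_{ij}y_{t-1}^{(j)},\tag{1}$$
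where $\mathcal H_{t-1}$ is the history. Let $A=(\alpha_{ij})$, and let $A_0$ be $A$ with its diagonal set to zero. The causal graph is the support of $A_0$, so self-excitation never counts as a cycle.

**Assumption 1.** The coordinates of $y_t$ are independent given $\mathcal H_{t-1}$, and all $\alpha_{ij}\ge0$. For a fixed $\kappa\in(0,1/2)$ and all $i$, we have $\nu_i\ge\kappa$ and $\nu_i+\sum_j\alpha_{ij}\le1-\kappa$.

### 2.2 Estimation

The pilot $\hat A$ is the slope matrix of the least squares regression of $y_t$ on $(1,y_{t-1})$. This is the unconstrained form of the variational inequality estimator of [4, 1] for the linear link. Its off-diagonal part is $\hat A_0$.

## 3 Data-Adaptive Edge Screening

A known causal order supplies $N$ linear constraints $\alpha_{ij}=0$. We seek nearly as many from the pilot. Fix $\varepsilon\in(0,1/4)$. A *screen* is a data-dependent graph $\hat S$ with at most $N+\varepsilon d^2$ edges, outside which the coefficients are set to zero.

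### 3.1 Screening with containers

**Theorem 1 (Containers of small width).** Fix $\eta\in(0,1)$. There is a finite family $\mathcal F_\eta\subset[0,1]^{d\times d}$ of matrices with zero diagonal such that:

- (a) for every graph $H$ without 3-cycles, some $f\in\mathcal F_\eta$ equals $1$ on $H$;
- (b) $\operatorname{tri}(\operatorname{supp}f)\le\eta$ for every $f\in\mathcal F_\eta$;
- (c) $w(\mathcal F_\eta)\le Cd^{3/2}\log^3d$.

The proof, in Appendix A, builds the containers one density at a time. At density $1/L$, it corrects at most $d^2/L$ entries, using one of roughly $e^{dL}$ patterns. Up to logarithms, this costs $\sqrt{(d^2/L)\cdot dL}=d^{3/2}$ in width, whatever $L$ is.

The *container screen* takes $\eta=\varepsilon^2/5$ and sets
$$\hat S=\operatorname{supp}\hat f,\qquad \hat f\in\arg\max_{f\in\mathcal F_\eta}\langle f,\hat A\rangle.\tag{2}$$

### 3.2 Screening by convex optimization

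We do not know how to compute (2) efficiently. A tractable alternative is the analytic center of a confidence region:
$$\hat Q=\arg\max\Big\{\sum_{e\in\mathcal E}\log Q_e:\ \operatorname{diag}Q=0,\ \|Q-\hat A_0\|_{\rm op}\le\lambda\Big\}.\tag{3}$$
The *convex screen* keeps the $\lfloor N+\varepsilon d^2\rfloor$ largest entries of $\hat Q$. It is empty if no feasible $Q$ is positive on $\mathcal E$.

## 4 Non-asymptotic Performance Guarantee

**Theorem 2 (Weight lost by screening).** Let Assumption 1 hold. There is $C_0=C_0(\kappa)$ such that, if $d\ge4/\varepsilon$, $T\ge C_0d^2\log d$ and $\lambda=C_0\sqrt{d/T}$, the following hold with probability at least $1-1/d$.

(a) If the causal graph has no 3-cycle, then (2) keeps at most $N+\varepsilon d^2$ edges and
$$\sum_{e\in\mathcal E\setminus\hat S}\alpha_e\le C\,\frac{d^{3/2}\log^3d}{\sqrt T}.$$

(b) If the causal graph is acyclic, the convex screen loses weight at most $Cd^{3/2}/\sqrt T$.

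(c) If the causal graph has no 3-cycle, the convex screen loses weight at most $Cd\big(\lambda+\lambda^{1/3}\|A_0\|_F^{2/3}\big)$.

No sparsity or minimum edge weight is assumed. The proof is in Appendix B.

**Remark 1 (Optimality).** No screen improves the order in (b), and no screen achieves (a) with a constant in place of $\log^3d$. Both facts are proved in Appendix C.2.

## 5 Minimax Comparison of Cycle Constraints

### 5.1 Settings

To identify exact constants, we give all edges the same weight. Fix an event rate $\bar p\in(0,1)$, a self-excitation $s\in[0,1)$ and a signal-to-noise ratio $\mu>0$. Write $z_t=y_t-\bar p\mathbf 1$. For a graph $G$, let $\mathbb P_G$ be model (1) with
$$\mathbb P_G\big(y_t^{(i)}=1\mid\mathcal H_{t-1}\big)=\bar p+sz_{t-1}^{(i)}+a\sum_{j:(i,j)\in G}z_{t-1}^{(j)},\qquad a=\frac{\mu}{\sqrt{IT}}.$$
Here $I=\bar p(1-\bar p)\,\mathbb E[1/v(Y)]$ is the information per step, with $Y\sim{\rm Bernoulli}(\bar p)$ and $v(y)$ the variance of a ${\rm Bernoulli}(\bar p+s(y-\bar p))$ variable. We let
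$$d\to\infty,\qquad T\gg d^2\log d,\qquad 1\ll m\ll d^2.$$
Then $da\to0$, so the bounds in Assumption 1 eventually hold with a fixed $\kappa$.

### 5.2 Evaluation metric

Fix a recall $\rho\in(0,1)$. For a class $\mathcal G$ of graphs, define
$${\rm FD}(\mathcal G)=\inf_{\hat G}\ \max_{G\in\mathcal G,\ |G|\le m}\mathbb E_G|\hat G\setminus G|.$$
The infimum runs over possibly randomized estimators that satisfy $\mathbb E_G|G\setminus\hat G|\le(1-\rho)m$ for all these $G$. Let
$$\psi(\rho)=\Phi\big(\Phi^{-1}(\rho)-\mu\big),$$
the smallest size of a test of $N(0,1)$ against $N(\mu,1)$ with power $\rho$. This function is increasing, convex and continuous on $[0,1]$.

### 5.3 Results

**Theorem 3 (Value of cycle constraints).** In the setting above:

| Class $\mathcal G$ | ${\rm FD}(\mathcal G)\sim2N\psi(\rho)$ | ${\rm FD}(\mathcal G)\sim N\psi(\rho)$ |
|---|---|---|
| All graphs | always | never |
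| No 2-cycles | always | never |
| No 2- or 3-cycles | if $m=O(d^{3/2})$ | if $m\gg d^{3/2}\log^3d$ |
| Acyclic | if $m\ll d^{3/2}$ | if $m\gg d^{3/2}$ |
| Acyclic, order known | never | always |

The proof is in Appendix C. The halving is attained by screening and then testing each remaining edge. The convex screen attains it for DAGs whenever $m\gg d^{3/2}$, and for graphs without 3-cycles whenever $m\gg d^{7/4}$.

**Remark 2 (Where long cycles matter).** The third row gives $2N\psi(\rho)$ at $m=Kd^{3/2}$ for every fixed $K$, and hence also when $K\to\infty$ slowly enough. Along such a sequence, acyclicity halves the false discoveries, while excluding short cycles gains nothing.

## 6 Conclusion

Among rules that exclude all cycles up to a given length, length three is the first with any minimax value in this setting. Outside a polylogarithmic window around $m=d^{3/2}$, it has the full value of acyclicity. This supports the cutoff chosen in [1], although we have not analyzed the particular penalty used there.

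Our results assume a linear link and memory depth one, and Theorem 3 concerns edges at the noise level. The exact logarithmic factor remains open, as does an efficient screen for graphs without 3-cycles when $m$ lies between $d^{3/2}\log^3d$ and $d^{7/4}$.

# Appendix

We use two standard comparison results.

**Sudakov–Fernique** [16, Theorem 7.2.11]. If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**Talagrand** [16, Theorems 8.5.5 and 8.6.1]. Suppose a random vector $W$ satisfies $\mathbb P(|\langle v,W\rangle|>u\sigma\|v\|_2)\le2e^{-u^2}$ for all $v$ and all $u>0$. Then, for any bounded set $\mathcal V$, with probability at least $1-2e^{-u^2}$,
$$\sup_{v,v'\in\mathcal V}\langle v-v',W\rangle\le C\sigma\big(w(\mathcal V)+u\operatorname{diam}\mathcal V\big).$$

## A Containers of Small Width

Write $[U,V]=d^{-2}\langle U,V\rangle$ and $U*V=(UV)^{\mathsf T}/d$. Then $\operatorname{tri}(U_1,U_2,U_3)=[U_1,U_2*U_3]$, and this is invariant under cyclic shifts. Let $\mathcal U_L$ be the set of matrices with entries in $[0,L]$ and average entry at most $1$. Maxima and positive parts of matrices are entrywise.

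### A.1 Approximating a matrix product

**Lemma 1.** Let $L\ge2$, $\Lambda\ge1$ and $\gamma\in(0,1)$. There is a set $\mathcal N\subset[0,1]^{d\times d}$ with
$$\log|\mathcal N|\le C\Lambda\gamma^{-2}Ld\,\log d\,\log(2L),$$
where $C$ is absolute, such that for all $U,V\in\mathcal U_L$, some $h\in\mathcal N$ is entrywise within $\gamma$ of $(1-\Lambda\,U*V)_+$.

*Proof.* Let $n=\lceil15\Lambda L^2\gamma^{-2}\log d\rceil$. Independently for each $l\le n$, draw $j_l$ uniformly from $[d]$. Then draw $a_l,b_l\in\{0,1\}^d$ with independent coordinates, where $a_l(i)$ has mean $U_{ij_l}/L$ and $b_l(k)$ has mean $V_{j_lk}/L$. Set
$$R_{ki}=\frac{\Lambda L^2}{n}\sum_{l=1}^na_l(i)b_l(k).$$
This is a sum of independent variables in $[0,\beta]$ with $\beta\le\gamma^2/(15\log d)$, and its mean is $r=\Lambda(U*V)_{ki}$.

If $r\le1$, Bernstein's inequality gives $\mathbb P(|R_{ki}-r|>\gamma)\le2e^{-\gamma^2/(3\beta)}$. If $r>1$, Chernoff's bound gives $\mathbb P(R_{ki}<1-\gamma)\le e^{-\gamma^2/(2\beta)}$. So $h=(1-R)_+$ is accurate at all entries with probability at least $1-2d^{-3}\ge3/4$.

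The vectors $a_l,b_l$ contain at most $2nd/L$ ones on average, and thus at most $4nd/L$ with probability at least $1/2$. Some accurate $h$ is therefore determined by a binary string of length $2nd$ with at most $4nd/L$ ones. There are at most $(eL/2)^{4nd/L}$ such strings. ∎

### A.2 Proof of Theorem 1

Set
$$\theta_3=\frac\eta{24},\quad\theta_2=\frac{\theta_3}{24},\quad\theta_1=\frac{\theta_2}{24},\quad\Lambda=\frac1{\theta_1},\quad L_0=\frac{48}\eta,\quad J=\lceil2\log_2d\rceil,\quad\gamma=\frac1{36J}.$$
For a triple $F=(f_1,f_2,f_3)$ of matrices in $[0,1]^{d\times d}$ and a triple $U=(U_1,U_2,U_3)$, define
$$\Psi(F)=d^{-3}\sum_{i,j,k}\big(f_1(i,j)+f_2(j,k)+f_3(k,i)-2\big)_+,$$
$$\ell(F,U)=\sum_{r=1}^3[1-f_r,U_r]-\Lambda\operatorname{tri}(U_1,U_2,U_3).$$
The function $\Psi$ is convex, and $\Psi(F)\le\operatorname{tri}(f_1,f_2,f_3)$ for 0–1 matrices. Call a compact convex set $\mathcal K$ of triples *$(L_1,L_2,L_3;\delta)$-good* if $\min_{F\in\mathcal K}\ell(F,U)\le\delta$ whenever $U_r\in\mathcal U_{L_r}$ for $r=1,2,3$.

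**Step 1: the coarsest scale.** For fixed $\theta\le1/4$, apply Lemma 1 with parameters $(L_0,1/(4\theta),1/4)$ and threshold $h$ at $1/2$. This gives a family of at most $e^{Cd\log d}$ 0–1 matrices. For all $U,V\in\mathcal U_{L_0}$, the family contains an $f$ with
$$\mathbf 1\{U*V\le\theta\}\le f\le\mathbf 1\{U*V\le3\theta\}.$$
Given $U\in\mathcal U_{L_0}^3$, choose in this way $f_1$ for $(U_2,U_3;\theta_1)$, then $f_2$ for $(U_3,f_1;\theta_2)$, then $f_3$ for $(f_1,f_2;\theta_3)$. We obtain
$$\begin{aligned}
[1-f_1,U_1]&\le\Lambda\operatorname{tri}(U_1,U_2,U_3),\\
[1-f_2,U_2]&\le\operatorname{tri}(f_1,U_2,U_3)/\theta_2\le3\theta_1/\theta_2=1/8,\\
[1-f_3,U_3]&\le\operatorname{tri}(f_1,f_2,U_3)/\theta_3\le3\theta_2/\theta_3=1/8,
\end{aligned}$$
and $\operatorname{tri}(f_1,f_2,f_3)\le3\theta_3=\eta/8$. The convex hull of all these triples is therefore $(L_0,L_0,L_0;1/4)$-good and satisfies $\Psi\le\eta/8$. Its width is at most $Cd^{3/2}\sqrt{\log d}$.

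**Step 2: doubling one scale.** Let $\mathcal K$ be $(L,L_2,L_3;\delta)$-good, where $L_0\le L\le2^JL_0$ and $L_2,L_3\le2L$. We construct a $(2L,L_2,L_3;\delta+3\gamma)$-good set $\mathcal K'$ with
$$\max_{\mathcal K'}\Psi\le\max_{\mathcal K}\Psi+1/L,\qquad w(\mathcal K')\le w(\mathcal K)+Cd^{3/2}\log^2d.\tag{4}$$

Take $\mathcal N$ from Lemma 1 with parameters $(2L,\Lambda,\gamma)$. Let $\mathcal N'$ consist of the matrices $(h-c')_+$, where $h\in\mathcal N$ and $c'\in[0,2]$ is a multiple of $\gamma$. Then $\log|\mathcal N'|\le CLd\log^4d$.

Call $(F,g)\in\mathcal K\times\mathcal N'$ *admissible* if $g>f_1$ at no more than $d^2/L$ entries, and write $F^g=(\max(f_1,g),f_2,f_3)$. Let $\mathcal K'$ be the convex hull of all $F^g$ with $(F,g)$ admissible. It is compact because admissibility is a closed condition.

*Goodness.* Fix $U_2$ and $U_3$. Since $\ell$ is affine in $F$ and in $U_1$, the minimax theorem gives a single $F\in\mathcal K$ with $\ell(F,U)\le\delta$ for all $U_1\in\mathcal U_L$. Put
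$$\phi=1-f_1-\Lambda\,U_2*U_3,\qquad c=\max_{U_1\in\mathcal U_L}[\phi,U_1]\in[0,1].$$
Then $c+[1-f_2,U_2]+[1-f_3,U_3]\le\delta$. The set $B=\{\phi>c\}$ has fewer than $d^2/L$ entries. Otherwise $U_1=(d^2/|B|)\mathbf 1_B$ would lie in $\mathcal U_L$ and give $[\phi,U_1]>c$.

Choose $h\in\mathcal N$ within $\gamma$ of $(1-\Lambda\,U_2*U_3)_+$, and a multiple $c'$ of $\gamma$ in $[c+\gamma,c+2\gamma]$. Let $g=(h-c')_+$. Wherever $g>f_1$, we have $(1-\Lambda\,U_2*U_3)_+>f_1+c$, and hence $\phi>c$. So $(F,g)$ is admissible. Moreover, at every entry,
$$1-\max(f_1,g)-\Lambda\,U_2*U_3\le(1-\Lambda\,U_2*U_3)_+-h+c'\le c+3\gamma.$$
Thus $\ell(F^g,U)\le\delta+3\gamma$ for all $U_1\in\mathcal U_{2L}$.

*Proof of (4).* Changing one entry changes $\Psi$ by at most $d^{-2}$. With convexity, this gives the first bound. For two admissible pairs,
$$\|F^g-\tilde F^{\tilde g}\|_2^2\le\|F-\tilde F\|_2^2+\frac{2d^2}L\,\mathbf 1\{g\ne\tilde g\}.$$
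If $g=\tilde g$, this holds because taking the maximum with $g$ is a contraction. If $g\ne\tilde g$, it holds because at most $2d^2/L$ entries have been modified.

Apply Sudakov–Fernique with the comparison process $\langle Z,F\rangle+(d/\sqrt L)\zeta_g$, where the $\zeta_g$ are further independent standard normals. This gives
$$w(\mathcal K')\le w(\mathcal K)+\frac d{\sqrt L}\sqrt{2\log|\mathcal N'|},$$
which is the second bound.

**Step 3: iteration.** By cyclic symmetry, three applications of Step 2 take $(L,L,L)$ to $(2L,2L,2L)$. After $3J$ applications, we have an $(L,L,L;1/2)$-good set $\mathcal K$ with $L\ge d^2$, and
$$\max_{\mathcal K}\Psi\le\frac\eta8+\frac6{L_0}=\frac\eta4,\qquad w(\mathcal K)\le Cd^{3/2}\log^3d.$$

**Step 4: the containers.** Let $H$ have no 3-cycle. Let each $U_r$ range over the nonnegative matrices supported on $H$ with average entry at most $1$. These lie in $\mathcal U_L$, and $\operatorname{tri}(U_1,U_2,U_3)=0$. So $\ell$ is now affine in the whole triple $U$, and the minimax theorem gives a single $F\in\mathcal K$ with $\ell(F,U)\le1/2$ for all such $U$. Taking all $U_r=d^2\mathbf 1_{\{e\}}$ for $e\in H$ shows that $\sigma_F=f_1+f_2+f_3$ is at least $5/2$ on $H$.

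Define $f=\min\{1,(4\sigma_F-9)_+\}$ off the diagonal, and let $\mathcal F_\eta$ contain one such $f$ for each $H$. Property (a) is immediate. The map $F\mapsto f$ is $4\sqrt3$-Lipschitz, so Sudakov–Fernique gives (c).

On the support of $f$ we have $\sigma_F>9/4$. The three rotations of any 3-cycle in this support therefore contribute more than $27/4-6=3/4$ in total to $d^3\Psi(F)$. They contribute $3$ to $d^3\operatorname{tri}(\operatorname{supp}f)$. Hence $\operatorname{tri}(\operatorname{supp}f)\le4\Psi(F)\le\eta$, which is (b). ∎

## B Proof of the Non-asymptotic Performance Guarantee

### B.1 Two auxiliary lemmas

The first is a counting form of the classical extremal bound for 3-cycles [17]; compare [11, Lemma 3.7].

**Lemma 2.** If $\varepsilon d\ge4$ and a graph $D$ has at least $N+\varepsilon d^2$ edges, then $\operatorname{tri}(D)\ge\varepsilon^2/4$.

*Proof.* While $n$ nodes remain, delete any node of total degree at most $n-1+\varepsilon d/2$. Each deletion lowers the excess $|D|-\binom n2$ by at most $\varepsilon d/2$. So the process stops with excess at least $\varepsilon d^2/2$, and the remaining graph has at least that many 2-cycles.

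For each such 2-cycle $\{i,j\}$, more than $2(n-2)+\varepsilon d-2$ edges join $\{i,j\}$ to the other nodes. The possible such edges split into $2(n-2)$ directed two-step paths between $i$ and $j$. At least $\varepsilon d/2$ of these paths are therefore present, and each closes a 3-cycle with $(i,j)$ or $(j,i)$. Hence $\operatorname{tr}(D^3)\ge\varepsilon^2d^3/4$. ∎

Let $P$ be the transition kernel of $(y_t)$ and $\pi$ its stationary law. Let $\operatorname{osc}_j\phi$ be the largest change in a function $\phi$ caused by flipping coordinate $j$.

**Lemma 3.** Under Assumption 1, if $\sum_j\operatorname{osc}_j\phi\le K$ for a fixed $K$, then
$$\mathbb P\Big(\Big|\frac1T\sum_{t=1}^T\phi(y_{t-1})-\pi\phi\Big|>u\Big)\le Ce^{-Tu^2/C}.$$

*Proof.* Coupling the coordinates separately gives $\operatorname{osc}_j(P\phi)\le\sum_i\alpha_{ij}\operatorname{osc}_i\phi$. The row sums of $A$ are at most $1-2\kappa$, so $P$ contracts the total oscillation by this factor. Thus $h=\sum_{n\ge0}(P^n\phi-\pi\phi)$ has range at most $K/(2\kappa)$, and
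$$\sum_{t=1}^T\big(\phi(y_{t-1})-\pi\phi\big)=h(y_0)-h(y_T)+\sum_{t=1}^T\big(h(y_t)-Ph(y_{t-1})\big).$$
Azuma's inequality completes the proof. ∎

### B.2 The pilot

**Proposition 1.** Let Assumption 1 hold, let $C_0=C_0(\kappa)$ be large enough, and let $T\ge C_0d^2\log d$. For any finite $\mathcal F\subset[0,1]^{d\times d}$, with probability at least $1-1/d$,
$$\|\hat A_0-A_0\|_{\rm op}<C_0\sqrt{d/T},\qquad\max_{f,f'\in\mathcal F}\langle f-f',\hat A-A\rangle\le C_0\,\frac{w(\mathcal F)+d^{3/2}}{\sqrt T}.$$

*Proof.* Let $x_t=(1,y_t-\pi y)$ and $\xi_t=y_t-\mathbb E[y_t\mid\mathcal H_{t-1}]$, and define
$$\Gamma=\pi(xx^{\mathsf T}),\qquad\hat\Gamma=\frac1T\sum_tx_{t-1}x_{t-1}^{\mathsf T},\qquad W=\frac1T\sum_t\xi_tx_{t-1}^{\mathsf T}\Gamma^{-1}.$$
By conditional independence, all eigenvalues of $\Gamma$ are at least $\kappa(1-\kappa)\ge\kappa/2$. By Lemma 3 and a union bound over entries, the event $\Omega=\{\|\hat\Gamma-\Gamma\|_F\le\kappa/4\}$ has probability at least $1-1/(3d)$. On it, $\Gamma/2\preceq\hat\Gamma\preceq2\Gamma$.

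Centering the regressors does not change the slopes. So on $\Omega$, the error $\hat A-A$ consists of the last $d$ columns of
$$W+W(\Gamma-\hat\Gamma)\hat\Gamma^{-1},\tag{5}$$
and the second term has Frobenius norm at most $\|W\|_{\rm op}$.

For any fixed matrix $V$, Hoeffding's lemma gives
$$\mathbb E\exp\Big(\langle V,W\rangle-\frac1{8T^2}\sum_t\|V\Gamma^{-1}x_{t-1}\|_2^2\Big)\le1.$$
On $\Omega$ the subtracted term is at most $\|V\|_F^2/(2\kappa T)$. Hence $W\mathbf 1_\Omega$ satisfies the hypothesis of Talagrand's inequality with $\sigma=\sqrt{2/(\kappa T)}$.

Apply that inequality twice with $u=2\sqrt d$. The rank-one matrices of unit norm have width at most $2\sqrt{d+1}$, which gives $\|W\|_{\rm op}\le C\sqrt{d/T}$. The set $\mathcal F$ has diameter at most $d$, which gives the required bound for the first term of (5). The second term contributes at most $d\|W\|_{\rm op}$. Finally, deleting the diagonal at most doubles the operator norm. ∎

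### B.3 Proof of Theorem 2

We work on the event of Proposition 1 with $\mathcal F=\mathcal F_\eta$.

(a) The size bound follows from Theorem 1(b) and Lemma 2. Let $f^\star\in\mathcal F_\eta$ equal $1$ on the causal graph. Since $A\ge0$ and $\langle\hat f-f^\star,\hat A\rangle\ge0$,
$$\sum_{e\in\mathcal E\setminus\hat S}\alpha_e\le\langle f^\star-\hat f,A\rangle\le\langle\hat f-f^\star,\hat A-A\rangle.$$
Now apply Proposition 1 and Theorem 1(c).

For (b) and (c), note that $A_0$ satisfies the norm constraint in (3) strictly. So $\hat Q$ exists, and $\|\hat Q-A_0\|_{\rm op}\le2\lambda$. Differentiating the objective at $\hat Q$ toward $A_0$ gives $\sum_{e\in\mathcal E}\alpha_e/\hat Q_e\le d^2$.

Let $D_b=\{e:\hat Q_e>b\}$. If $|D_b|\le N+\varepsilon d^2$, every discarded entry of $\hat Q$ is at most $b$, so the lost weight is at most $bd^2$. It remains to choose $b$.

(b) Split a causal order into $r=\lceil2/\varepsilon\rceil$ consecutive blocks of size at most $\lceil d/r\rceil$. At most $\varepsilon d^2/4$ backward pairs lie within blocks. The indicator $B$ of the other backward pairs has rank at most $r$, and hence nuclear norm at most $d\sqrt r$. Therefore
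$$\langle\hat Q,B\rangle=\langle\hat Q-A_0,B\rangle\le2\lambda d\sqrt r.$$
With $b=4\lambda\sqrt r/(\varepsilon d)$, at most $\varepsilon d^2/2$ pairs of $B$ lie in $D_b$, as required.

(c) For nonnegative matrices $U$ and $V$,
$$b\operatorname{tr}(D_bUV)\le\operatorname{tr}(\hat QUV)\le\operatorname{tr}(A_0UV)+2\lambda\|U\|_F\|V\|_F.$$
Applying this three times and using $\operatorname{tr}(A_0^3)=0$ gives
$$b^3\operatorname{tr}(D_b^3)\le2\lambda\big(b^2d^2+bd\|A_0\|_F+\|A_0\|_F^2\big).$$
For $b=C(\lambda+\lambda^{1/3}\|A_0\|_F^{2/3})/d$ with $C$ large, this yields $\operatorname{tri}(D_b)<\varepsilon^2/4$. Lemma 2 then bounds $|D_b|$. ∎

## C Proof of the Minimax Comparison

### C.1 Local testing

Let $r_d=\sqrt{\log d/T}$, so that $a\le Cr_d$ and $dr_d\to0$. Write $H+e=H\cup\{e\}$ and $\deg_H(i)=|\{j:(i,j)\in H\}|$. For $e=(i,j)$, define the score
$$X_e=\frac1{\sqrt{IT}}\sum_{t=1}^T\frac{z_{t-1}^{(j)}\big(z_t^{(i)}-sz_{t-1}^{(i)}\big)}{v(y_{t-1}^{(i)})}.$$

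**Lemma 4.** The following hold uniformly in the graphs, the edge $e$ and the initial state.

(a) Under $\mathbb P_G$, the variable $X_e-\mu\mathbf 1\{e\in G\}$ converges in law to $N(0,1)$.

(b) If $e\notin H$, a test that rejects with probability $\beta$ under $\mathbb P_{H+e}$ rejects with probability at least $\psi(\beta)-o(1)$ under $\mathbb P_H$.

(c) If $B,B'$ are independent copies of a random graph, then
$$\|\mathbb E_B\,\mathbb P_{H\triangle B}-\mathbb P_H\|_{\rm TV}\le\sqrt{\mathbb Ee^{\chi}-1}+o(1),$$
where
$$\chi=C\sum_{(i,j)\in B,\ (i,k)\in B'}\big(\mathbf 1\{j=k\}+r_d+a\deg_H(i)\big).$$

*Proof.* We first show that, under every $\mathbb P_G$, with probability at least $1-1/d$,
$$\Big|\frac1T\sum_t\frac{z_{t-1}^{(j)}z_{t-1}^{(k)}}{v(y_{t-1}^{(i)})}-I\,\mathbf 1\{j=k\}\Big|\le Cr_d\quad\text{for all $i$ and all $j,k\ne i$}.\tag{6}$$
Since $\mathbb E[z_t\mid\mathcal H_{t-1}]=Az_{t-1}$, we have $\pi z=0$. For $n=2,3$, let $c_n$ be the maximum of $|\pi(z^{(i_1)}\cdots z^{(i_n)})|$ over distinct indices. Stationarity and conditional independence give
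$$\pi(z^{(i_1)}\cdots z^{(i_n)})=\sum_{k_1,\dots,k_n}\alpha_{i_1k_1}\cdots\alpha_{i_nk_n}\,\pi(z^{(k_1)}\cdots z^{(k_n)}).$$
For $i\ne j$ we have $\sum_k\alpha_{ik}\alpha_{jk}\le2a$, so the terms with a repeated index have total weight at most $6a$. Hence $c_n\le(1-2\kappa)c_n+6a$, and $c_n=O(a)$. Both $1/v(y^{(i)})$ and $(z^{(j)})^2$ are affine in one coordinate. The summand in (6) therefore has stationary mean $I\,\mathbf 1\{j=k\}+O(a)$, and Lemma 3 gives (6).

Let $v_{t,i}$ be the conditional variance of $y_t^{(i)}$ under $\mathbb P_H$. It equals $v(y_{t-1}^{(i)})+O(a\deg_H(i))$.

(a) Split $X_e$ into a martingale and its compensator. By (6), the compensator is $\mu\mathbf 1\{e\in G\}+O(dr_d)$. The martingale has increments $O(T^{-1/2})$ and total conditional variance tending to $1$. The martingale central limit theorem applies.

(b) The likelihood ratio is $\prod_t(1+\zeta_t)$, where $\zeta_t=az_{t-1}^{(j)}\xi_t^{(i)}/v_{t,i}$. Under $\mathbb P_H$, these are martingale differences of size $O(T^{-1/2})$, with total conditional variance tending to $\mu^2$ by (6). So the log-likelihood ratio converges in law to $N(-\mu^2/2,\mu^2)$. The Neyman–Pearson lemma gives the claim.

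(c) Let $L_B=d\mathbb P_{H\triangle B}/d\mathbb P_H$. Passing from $H$ to $H\triangle B$ changes the conditional mean of $y_t^{(i)}$ by $\delta^B_{t,i}=a\sum_{j:(i,j)\in B}\pm z_{t-1}^{(j)}$. Under $\mathbb P_H$, the time-$t$ factor of $L_BL_{B'}$ has conditional mean $\prod_i(1+\delta^B_{t,i}\delta^{B'}_{t,i}/v_{t,i})$. Therefore
$$\mathbb E_H\Big[L_BL_{B'}\exp\Big(-\sum_{t,i}\delta^B_{t,i}\delta^{B'}_{t,i}/v_{t,i}\Big)\Big]\le1.$$
On the event $\Omega'$ in (6), the sum is at most $\chi$. So $\bar L=\mathbb E_BL_B$ satisfies $\mathbb E_H[\bar L^2\mathbf 1_{\Omega'}]\le\mathbb Ee^\chi$ and $\mathbb E_H[\bar L\mathbf 1_{\Omega'}]\ge1-1/d$. It follows that $\mathbb E_H|\bar L-1|\le\sqrt{\mathbb Ee^\chi-1+2/d}+1/d$. ∎

### C.2 Upper bounds

Fix a small $\delta>0$ and let $\mu'=\mu\sqrt{1-\delta}$. Compute a screen from the first $\lfloor\delta T\rfloor$ steps and the scores from the rest. Report $e\in\hat S$ when $X_e>\mu'-\Phi^{-1}(\rho+\delta)$.

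By the Markov property, Lemma 4(a) applies with $\mu'$, conditionally on the first part. Each true edge in $\hat S$ is thus reported with probability $\rho+\delta+o(1)$. If the screen loses at most $\delta m/2$ true edges on average, the recall constraint eventually holds, and
$${\rm FD}\le(N+\varepsilon d^2)\Big(\Phi\big(\Phi^{-1}(\rho+\delta)-\mu'\big)+o(1)\Big).\tag{7}$$

Dividing the bounds in Theorem 2(a), (b) and (c) by $a$, the numbers of lost edges are respectively
$$O(d^{3/2}\log^3d),\qquad O(d^{3/2}),\qquad O(d^{3/2}+d^{7/6}m^{1/3}).$$
The failure event adds at most $m/d$ to the mean. These quantities are $o(m)$ in the stated ranges. Letting $\varepsilon,\delta\to0$ gives the upper bounds $(1+o(1))N\psi(\rho)$. Testing all of $\mathcal E$ gives $(1+o(1))2N\psi(\rho)$ for every class.

For Remark 1, recall that $\varepsilon<1/4$, so for small $\delta$ the right side of (7) is eventually below $1.9N\psi(\rho)$. A screen losing weight $o(d^{3/2}/\sqrt T)$ on DAGs would give (7) for some $m\ll d^{3/2}$. A screen losing $O(d^{3/2}/\sqrt T)$ on graphs without 3-cycles would give (7) for $m=Kd^{3/2}$ with $K$ large. Both contradict the lower bounds below.

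### C.3 Lower bounds

**Lemma 5.** Fix $\delta\in(0,\rho)$, and let $\mathcal E_0\subset\mathcal E$ have at least $N$ elements. Let $G\subset\mathcal E_0$ be a random member of $\mathcal G$ that contains each $e\in\mathcal E_0$ with the same probability $p$. Suppose that:

- (i) $|G|/m\to1-\delta$ in $L^1$;
- (ii) for each $e\in\mathcal E_0$ there is a random graph $H\not\ni e$ such that the laws of the data given $e\in G$ and given $e\notin G$ are within $o(1)$ of $\mathbb E\,\mathbb P_{H+e}$ and $\mathbb E\,\mathbb P_H$ respectively, in total variation and uniformly in $e$.

Then ${\rm FD}(\mathcal G)\ge|\mathcal E_0|\big(\psi(\frac{\rho-\delta}{1-\delta})-o(1)\big)$.

*Proof.* Let $\hat G$ satisfy the recall constraint, and put $\rho_e=\mathbb P(e\in\hat G\mid e\in G)$. By (i), $\mathbb E|G\setminus\hat G|\le(1-\rho+o(1))m$. The average of the $\rho_e$ is therefore at least $\frac{\rho-\delta}{1-\delta}-o(1)$.

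By (ii), Lemma 4(b) and Jensen's inequality, $\mathbb P(e\in\hat G\mid e\notin G)\ge\psi(\rho_e)-o(1)$. Sum over $e$, use $p\to0$, and apply Jensen's inequality again. The event $|G|>m$ contributes only $o(d^2)$ to $\mathbb E|\hat G\setminus G|$. ∎

We apply the lemma to four priors and let $\delta\to0$. In the first three, $p=(1-\delta)m/|\mathcal E_0|$, and (i) follows from the law of large numbers. Write $e=(i,j)$ and $\bar e=(j,i)$.

**Known order.** Let $\mathcal E_0$ be the $N$ forward pairs, and include each independently. Then (ii) holds exactly with $H=G\setminus\{e\}$. This gives the lower bound $N\psi(\rho)$ for all five classes. From now on, $\mathcal E_0=\mathcal E$.

**No 2-cycles.** Independently for each unordered pair, include $e$, $\bar e$ or neither, with probabilities $p$, $p$ and $1-2p$. Then (ii) holds with $H=G\setminus\{e,\bar e\}$. This proves the first two rows.

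**Acyclic, $m\ll d^{3/2}$.** Give the nodes independent uniform labels in $\{0,1\}$. Include each ordered pair with labels $(0,1)$ independently with probability $4p$. Here $p^2d\to0$.

Let $H$ consist of the edges avoiding $i$ and $j$. It is independent of $G\cap\{e,\bar e\}$. Condition on the labels, on $H$ and on $G\cap\{e,\bar e\}$. The remaining randomness is the set $B$ of edges between $\{i,j\}$ and the other nodes. Since $\mathbb E|B|\le16pd\ll\sqrt d$, conditioning further on $|B|\le\sqrt d$ costs $o(1)$.

Apply Lemma 4(c) with reference graph $H$ or $H+e$, in which $i$ and $j$ have degree at most one. If $n_\cap$ counts the other nodes that meet both $B$ and $B'$, then $\chi\le Cn_\cap+Cdr_d$. Hence
$$\mathbb Ee^\chi\le(1+o(1))\exp\big(d(16p)^2e^C\big)\to1.$$
Since $\mathbb P(\bar e\in G)\to0$, this gives (ii).

**No 2- or 3-cycles, $m=O(d^{3/2})$.** By the previous case and passage to subsequences, we may assume $m/d^{3/2}\to K_0\in(0,\infty)$. Let $x(\cdot)$ solve $x'=e^{-x^2}$ with $x(0)=0$. It is unbounded, so we can fix $c$ with $x(c)=(1-\delta)K_0$.

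Propose each edge independently with probability $q=c/\sqrt d$, and give it an independent uniform birth time in $[0,c]$. In order of birth, accept a proposal unless it closes a 2- or 3-cycle with accepted edges. Let $G$ be the set of accepted edges.

*Local structure.* Call two proposals neighbours if they lie on a common proposed cycle of length at most three. Explore this relation breadth first, to a fixed depth, from boundedly many proposals. Only $O_{\mathbb P}(1)$ nodes are seen. At each step, the unseen nodes close a 3-cycle on the current edge independently, each with conditional probability $(1+o(1))c^2/d$. With probability $1-o(1)$, no further proposal joins two seen nodes.

The exploration therefore converges in total variation to independent trees. In these trees each edge has a ${\rm Poisson}(c^2)$ number of pairs of children, and birth times are independent and uniform.

The status of a proposal depends only on neighbour paths from it with decreasing birth times. Inserting proposals changes other statuses only along increasing paths from the inserted ones. In the tree, the mean number of self-avoiding paths of length $r$ starting within distance one of the root is at most $C^r$. Each is monotone with probability at most $2/r!$. Both kinds of dependence are thus confined to bounded depth, with probability arbitrarily close to one.

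*Condition (i).* In the tree, let $\tilde x(u)/c$ be the probability that the root is born before time $u$ and accepted. Before the root is born, its children evolve independently. A root born at time $u$ is therefore accepted with probability $e^{-\tilde x(u)^2}$, and so $\tilde x=x$.

Hence a proposal is accepted with probability tending to $\beta=x(c)/c$, and $\mathbb E|G|\sim x(c)d^{3/2}\sim(1-\delta)m$. Node-disjoint proposals have asymptotically independent statuses. Pairs sharing a node contribute $O(d^3q^2)=o(m^2)$ to $\mathbb E|G|^2$. So $\operatorname{Var}|G|=o(m^2)$, which proves (i).

*Condition (ii).* Form the configuration $\omega$ by erasing $e$, $\bar e$ and every proposed pair $\{(j,k),(k,i)\}$. Let $H$ be the output of the process run on $\omega$. Given $\omega$, an erased pair sits at each node $k$ for which neither edge lies in $\omega$, independently with probability $q^2/(q^2+(1-q)^2)\sim c^2/d$.

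Given $\omega$, draw two independent completions in which $e$ is proposed. Call their outputs $G$ and $G'$, and put
$$B=(G\triangle H)\setminus\{e\},\qquad B'=(G'\triangle H)\setminus\{e\}.$$
Up to $o(1)$ in total variation, the two completions insert their pairs at independent ${\rm Poisson}(c^2)$ numbers of uniformly random nodes. By the local structure, the two neighbourhoods of $e$ converge to independent trees that share only $e$. Consequently,
$$|B|=O_{\mathbb P}(1),\qquad\mathbb P(B\cap B'\ne\emptyset)\to0,\qquad\mathbb P(e\in G\cap G')\to\beta^2.$$
The last limit shows that $\mathbb P(e\in G\mid\omega,\ e\text{ proposed})\to\beta>0$ in $L^2$. Conditioning on $e\in G$ thus changes the law of $\omega$ by $o(1)$ in total variation.

For fixed $K$, apply Lemma 4(c) given $\omega$, with reference graph $H+e$ and with $B$ conditioned on $\{e\in G,\ |B|\le K\}$. Since $da\to0$, we have $\chi\le CK\,\mathbf 1\{B\cap B'\ne\emptyset\}+o(1)$. Letting $d\to\infty$ and then $K\to\infty$ shows that the law of the data given $e\in G$ is within $o(1)$ of $\mathbb E\,\mathbb P_{H+e}$.

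Given $e\notin G$, the edge $e$ is unproposed with probability $1-o(1)$. The same argument, with $e$ unproposed in both completions and reference graph $H$, gives the other half of (ii). Uniformity in $e$ follows from symmetry. This completes the proof of Theorem 3. ∎
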